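# MomentSC: Pinning Down the Price of Donor Selection in Synthetic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control on individual-level data must find the few relevant donors in a large pool. We ask how close an efficient method can come to an oracle that is told who they are. Suppose a fraction $1/k$ of the $n$ donors comes from the target's subpopulation, whose signals over $T$ periods have approximate rank $r$. The other donors are arbitrary, no separation is assumed, and the noise law is an unknown sub-Gaussian one. For each fixed $q\ge2$, we give a polynomial-time method with prediction error $\tilde O(rk^{1/q}/T)$ once $n\ge k^2T^2(32rT)^q$. The oracle rate is $r/T$, while linear methods on the whole pool can be stuck at $rk/T$. We prove that statistical query algorithms must pay the factor $k^{1/q}$ when $n\le T^q/k$, although unlimited computation pays only logarithms. For small rank, the price of efficient donor selection is therefore $k^{\log T/\log n}$, to leading order in the exponent.

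## 1 Introduction

Synthetic control (SC) predicts the untreated outcomes of a *target unit* from those of untreated *donor units* (Abadie et al., 2010). It was designed for a few dozen regions. It is now also applied to individuals (Abadie and L'Hour, 2021), where the number $n$ of donors far exceeds the number $T$ of periods and most donors have little in common with the target.

Rho et al. (2025) observed that a subgroup of such a pool can have low rank even when the pool does not. Their method, ClusterSC, clusters the donors and runs SC inside the target's cluster. They show that well-separated clusters are recovered at noise level $O(\sqrt{T/n})$, and that selection lowers an upper bound on the prediction error. That bound grows with the number of donors used, so it does not say how much selection really gains. The question behind their work remains: *can one predict as well as if the right donors were known, and does a large pool help or hurt?*

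We answer it with an algorithm and a lower bound. Let the target's subgroup have rank $r$ and make up a fraction $1/k$ of the pool. The table gives the mean squared error at a random intervention time, up to logarithms.

| Method | Donors | Error | Result |
|---|---|---|---|
| Oracle that knows the subgroup's subspace | | $r/T$ | |
| Linear SC on the whole pool | any $n$ | at least $rk/T$, for $rk\le T$ | Proposition 5.9 |
| **MomentSC, time $n^{O(q)}$** | $n\ge k^2T^2(32rT)^q$ | at most $rk^{1/q}/T$ | Theorem 5.8 |
| Efficient statistical query methods | $n\le T^q/k$ | at least $k^{1/q}/T$ | Theorem 5.10 |
| Unlimited computation | $n\ge k^2T^4$ | at most $r/T$ | Proposition 5.12 |

The upper bound holds for every subgroup at once, with no assumption on the donors outside it. Together the bounds show that a large pool is a computational resource: with $n=T^\nu$ donors, efficient selection replaces $k$ by about $k^{1/\nu}$.

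Section 2 reviews earlier work, and Section 3 states the model. Section 4 describes the algorithm, which Section 5 analyzes. Proofs not given there are in the appendices.

## 2 Synthetic Control (SC) Methods

The donor matrix $X\in\mathbb R^{n\times T}$ has rows $x_i$, and $x_0$ is the target's untreated path. For a subspace $S$, we write $P_S$ and $P_S^\perp$ for the projections onto $S$ and its complement. We assume $T\ge3$ and $n\ge T^2$, and put $\ell=\log n$. The letter $C$ denotes absolute constants that may change from line to line.

**SC Family of Methods.** An SC method regresses the target's past on the donors' past and extrapolates. Robust SC first denoises $X$ by singular value thresholding (Amjad et al., 2018), so it pays for the rank of the whole pool. Chen (2023) views SC as online regression and bounds its error at a random intervention time. We use this criterion. When $n\gg T$, the resulting rate for simplex weights is of order $\sqrt{\log n/T}$.

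**SC with Donor Selection.** Besides ClusterSC, there are penalized (Abadie and L'Hour, 2021) and Bayesian (Lee et al., 2026) selection rules. Nearest neighbors (Dwivedi et al., 2022) and local principal components (Feng, 2023) select donors by distance. Their guarantees assume a latent factor model for the whole pool, and finding close neighbors takes a pool exponential in the latent dimension.

**Learning from a Minority of the Data.** Our setting is a form of list-decodable learning (Charikar et al., 2017). When all signals in the subgroup are *equal*, squared error $O_q(k^{1/q})$ is achievable in polynomial time (Diakonikolas et al., 2018; Kothari et al., 2018), for every sub-Gaussian noise law (Diakonikolas et al., 2025). More is possible if the entire pool is a finite mixture of spherical Gaussians (Liu and Li, 2022; Do and Dao, 2026). Reducing rank $r$ to these cases by a net costs a factor exponential in $r$.

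List-decodable subspace recovery (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021) requires anti-concentrated or hypercontractive inliers with little or no noise. Gao et al. (2025) allow arbitrary inliers, but these must be a large majority and lie very near the subspace. Here the loadings are arbitrary, and each row carries noise of squared norm about $T$, far above the accuracy we seek. For the same reason, a constant-factor approximation to a clustering objective on $X$ would not suffice.

## 3 Problem Setup

### 3.1 Model

The target is $x_0=m_0+\epsilon_0$. The pair of signal and noise has an unknown law $\mathcal P$ satisfying

$$m\in[-1,1]^T,\qquad \mathbb E\big[e^{\langle z,\epsilon\rangle}\mid m\big]\le e^{\|z\|^2/2}\quad\text{for all }z\in\mathbb R^T. \tag{1}$$

This allows binary outcomes, heteroskedasticity, serial dependence and arbitrary trends in the signal. It implies $\mathbb E[\epsilon\mid m]=0$.

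If the intervention starts in period $t$, a method predicts $\hat m_t$ from $X$ and $x_{0,1},\dots,x_{0,t-1}$. No guarantee is possible for every fixed $t$, because a factor may be dormant until then. We therefore average over $t$:

$$\mathcal R=\frac1T\sum_{t=1}^T\mathbb E\big[(\hat m_t-x_{0,t})^2-(m_{0,t}-x_{0,t})^2\big].$$

If the noise is independent across periods given $m$, then $\mathcal R$ is the mean squared error $T^{-1}\sum_t\mathbb E(\hat m_t-m_{0,t})^2$.

### 3.2 Existence of a Subgroup

**Definition 3.1.** A set $G\subseteq[n]$ is a *subgroup* for the target if $x_i=m_i+\epsilon_i$ for $i\in G$, with the pairs $(m_i,\epsilon_i)$ drawn independently from $\mathcal P$. The other rows are arbitrary and may depend on these pairs. The target is independent of all donors. We write $|G|=\alpha n$ and $k=1/\alpha$.

For example, an i.i.d. pool whose law dominates $\alpha\mathcal P$ contains a subgroup of size $\mathrm{Binomial}(n,\alpha)$. The subgroup's distance from rank $r$ is

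$$\tau_r=\min_{\dim L\le r}\mathbb E\,\mathrm{dist}(m,L)^2=\sum_{j>r}\lambda_j\big(\mathbb E\,mm^\top\big).$$

An oracle that regresses on the best $L$ has error $(\tau_r+r)/T$ up to logarithms. The term $r/T$ is unavoidable, as one sees from a signal whose first $r$ coordinates are random signs.

## 4 Moment Synthetic Control (MomentSC) Algorithm

ClusterSC denoises once and then clusters. MomentSC alternates the two steps, halving the error in each round. Its only tuning parameter is an integer $q\ge2$ with $T^q\le n$. It is not given $G$, $\alpha$, $r$ or $\mathcal P$.

The clustering step takes estimated signals $y_i\in[-1,1]^T$, a radius $\rho\ge1$ and an integer *budget* $D$. It combines a normalization in the spirit of Forster's transform (see Hardt and Moitra, 2013) with reweighting by squared linear forms (Barak et al., 2015). We write $w(U)=\sum_{i\in U}w_i$.

> **Algorithm 1: Cluster$(y,\rho,D)$**
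>
> *Subroutine Flatten$(w)$, for weights $w\in[0,1]^U$.* Start with $S=\{0\}$, and let
> $$\bar y_i=P_S^\perp y_i\big/\big(\rho^2+\|P_S^\perp y_i\|^2\big)^{1/2}.$$
> While $\sum_{i\in U}w_i\bar y_i\bar y_i^\top$ has an eigenvalue above $w(U)/D$, add its top eigenvector to $S$ and recompute the $\bar y_i$.
>
> Set $U=[n]$. Repeat $D^q$ times, or until $U$ is empty:
> 1. Build a tree whose root is $w\equiv1$ on $U$. A node $w$ runs Flatten and has one child $w^j$ for each $j\in U$, given by $w^j_i=w_i\langle\bar y_i,\bar y_j\rangle^2$.
> 2. Among the subspaces at depths $0,\dots,q-1$, take the $S$ for which $A=\{i\in U:\mathrm{dist}(y_i,S)\le2\rho\}$ is largest.
> 3. Output $(A,S)$ and remove $A$ from $U$.

The denoising step is the main new ingredient. It fits one convex body to all residuals in a cluster. The body must be able to contain many subspaces while remaining too thin to fit noise.

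**Definition 4.1 (Moment body).** Let $\mathcal Y_p$ be the cone of positive semidefinite $T^p\times T^p$ matrices whose entries are invariant under all permutations of their $2p$ indices. For $Y\in\mathcal Y_p$, put

$$|z|_Y=\big((z^{\otimes p})^\top Yz^{\otimes p}\big)^{1/2p}.$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q$ in $u\in\mathbb R^T$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le q$. The *moment body* of $Y\in\mathcal Y_q$ is

$$\mathcal K(Y)=\big\{\tilde{\mathbb E}u\ :\ \tilde{\mathbb E}\,u^{\otimes q}(u^{\otimes q})^\top\preceq Y\big\}.$$

For $q=1$ this is the ellipsoid of Charikar et al. (2017), who also re-cluster at halving radii. At degree $q$, containing $k$ subspaces costs a factor $k$ in $\operatorname{tr}Y$, but only $k^{1/2q}$ in the body's Gaussian width.

> **Algorithm 2: Denoise$(A,S,\rho,D)$**
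> 1. Find a feasible point within $D^{-q}$ of the optimum of
> $$\max\ \Psi(v)=\sum_{i\in A}\min\big\{2\langle v_i,P_S^\perp x_i\rangle-\|v_i\|^2,\ 9\rho^2\big\}$$
> over $Y\in\mathcal Y_q$ with $\operatorname{tr}Y\le D^q$, and $v_i\in3\rho\,\mathcal K(Y)$ for $i\in A$.
> 2. For $i\in A$, set $y_i$ to $P_Sx_i+v_i$, clipped to $[-1,1]^T$.

Every subspace found lies in the span of denoised donors. The last step runs a ridge SC on each one, and lets the target's own history choose among them. It also accepts any *baseline* method, such as pooled SC or ClusterSC. Put $B=1+4\sqrt{\log T}$.

> **Algorithm 3: MomentSC$(X,x_0;q)$**
> 1. **Learn subspaces.** Let the list $\mathcal S$ contain $\{0\}$. For each power of two $D\le T$, reset all $y_i$ to $0$. Then, for each radius $\rho=10\sqrt T,\ 5\sqrt T,\dots$ with $\rho\ge1$, run Algorithm 1, add its subspaces to $\mathcal S$, and run Algorithm 2 on each nonempty cluster.
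> 2. **Regress.** For $S\in\mathcal S$, let $\phi_t$ be the $t$-th column of $P_S$, and forecast
> $$\hat m^S_t=\phi_t^\top\Big(T^{-1}I+\sum_{s\le t}\phi_s\phi_s^\top\Big)^{-1}\sum_{s<t}x_{0,s}\phi_s .$$
> 3. **Aggregate.** Clip all forecasts to $[-B,B]$. Give the baseline prior weight $1-1/T$ and each $S$ prior weight $1/(T|\mathcal S|)$. Output their average with weights proportional to the prior times $\exp(-\text{cumulative past squared error}/8B^2)$.

Algorithm 1 visits $n^{O(q)}$ nodes. Algorithm 2 is a semidefinite program of size polynomial in $n$, since $T^q\le n$. Treating eigendecompositions as exact, the running time is $n^{O(q)}$ times a polynomial in the input length.

## 5 Theoretical Guarantees

We first show that $\mathcal S$ covers the subgroup's signals (Section 5.1). We then bound the prediction error (Section 5.2) and prove the lower bound (Section 5.3).

Fix a subgroup $G$, a rank $1\le r\le T$ and a subspace $L$ attaining $\tau_r$. Put $\gamma_i=\mathrm{dist}(m_i,L)$ for $i\in G\cup\{0\}$.

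### 5.1 Accuracy of Subspace Identification

The main result here is Theorem 5.5. Lemmas 5.1–5.3 are proved in Appendix B.

**Lemma 5.1.** Moment bodies have the following properties.

(a) The set $\{(Y,v):v\in\mathcal K(Y)\}$ is convex and contains $(0,0)$. Also $\mathcal K(Y)\subseteq\mathcal K(Y+Y')$ for $Y'\in\mathcal Y_q$.

(b) If $v\in\mathcal K(Y)$, then $|\langle v,z\rangle|\le|z|_Y$ for all $z$.

(c) If $\dim V\le r$, the unit ball of $V$ lies in $\mathcal K(Y_V)$ for some $Y_V\in\mathcal Y_q$ with $\operatorname{tr}Y_V\le(2r)^q$.

(d) If $Y\in\mathcal Y_p$ has trace one, then $|\cdot|_Y$ is a seminorm, $|z|_Y\le\|z\|$, and $\mathbb E|g|_Y\le\sqrt p$ for $g\sim N(0,I)$.

The algorithm chooses $Y$ after seeing the noise, so we need a bound that is uniform in $Y$. Although $Y$ has about $T^{2q}$ entries, it can overfit only about $T^q$ donors. This is what lets the upper bound meet the lower bound.

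**Lemma 5.2.** Let $\Lambda=C_0\sqrt\ell$ for a large absolute constant $C_0$. The following event $\mathcal E$ has probability at least $1-n^{-2}$: for $p\in\{1,q\}$ and every $Y\in\mathcal Y_p$,

$$\#\big\{i\in G:\ |\epsilon_i|_Y>\Lambda(\operatorname{tr}Y)^{1/2p}\big\}\le8\ell T^p .$$

Taking $p=1$ and $Y=P_S$ gives $\|P_S\epsilon_i\|\le\Lambda\sqrt{\dim S}$ for all but $8\ell T$ members of $G$.

**Lemma 5.3.** Algorithm 1 outputs at most $D^q$ subspaces, each of dimension at most $D\ell$. Among the donors with $\mathrm{dist}(y_i,L)\le\rho$, at most $(8r/D)^qn$ are left unassigned.

Now consider the round with budget $D$ and radius $\rho$. Call $i\in G$ *eligible* if $\gamma_i\le\rho/10$. Call it *accurate* if it is eligible and $\|y_i-m_i\|\le\rho/2$ at the start of the round. An accurate donor has $\mathrm{dist}(y_i,L)\le\rho$. If it is assigned to a cluster $(A,S)$, then

$$\mathrm{dist}(m_i,S)\le2.5\rho. \tag{2}$$

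Put $\rho_D=1000\Lambda\sqrt{D\ell}$ and $\theta=(2r/D)^q$.

**Lemma 5.4.** Suppose $\mathcal E$ holds, $D\ge2r$ and $\rho\ge\rho_D$. After Algorithm 2 is run on $(A,S)$, all but $600\theta|A|+16\ell T^q$ of the accurate donors in $A$ satisfy $\|y_i-m_i\|\le\rho/4$.

*Proof.* We show that otherwise the program would gain by adding the subgroup's subspace to its body. A tilde denotes the image under $P_S^\perp$.

Let $(Y,v)$ be the computed solution, and set $Y'=Y+Y_{\tilde L}$. Then $\operatorname{tr}Y'\le(1+\theta)D^q\le2D^q$. Call $i\in G$ *quiet* if

$$\|P_S\epsilon_i\|\le\rho/1000\quad\text{and}\quad|\tilde\epsilon_i|_{Y'}\le\rho/1000 .$$

We have $|\tilde\epsilon_i|_{Y'}=|\epsilon_i|_{Y''}$, where $Y''=(P_S^\perp)^{\otimes q}Y'(P_S^\perp)^{\otimes q}$ lies in $\mathcal Y_q$ and has trace at most $2D^q$. Both $\Lambda\sqrt{\dim S}$ and $\Lambda\sqrt{2D}$ are at most $\rho_D/1000$. By Lemma 5.2, all but $16\ell T^q$ members of $G$ are quiet.

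Let $I$ be the set of quiet, accurate $i\in A$ with $\|v_i-\tilde m_i\|>\rho/5$. For every other quiet, accurate donor in $A$, the new error is at most $\|P_S\epsilon_i\|+\|v_i-\tilde m_i\|\le\rho/4$, because clipping cannot increase it. It remains to bound $|I|$.

Set $v_i'=P_S^\perp P_Lm_i\in\tilde L$ for $i\in I$, and $v_i'=v_i$ otherwise. For $i\in I$ we have $\|v_i'-\tilde m_i\|\le\rho/10$, and so $\|v_i'\|\le2.6\rho$ by (2). By Lemma 5.1(a) and (c), all $v_i$ and $v_i'$ lie in $3\rho\,\mathcal K(Y')$.

For $i\in I$ and $z\in\{v_i,v_i'\}$,

$$2\langle z,\tilde x_i\rangle-\|z\|^2=\|\tilde m_i\|^2-\|z-\tilde m_i\|^2+2\langle z,\tilde\epsilon_i\rangle .$$

The last term has absolute value at most $0.006\rho^2$ by Lemma 5.1(b). Since $\|\tilde m_i\|^2\le6.25\rho^2$, the cap $9\rho^2$ is inactive. Therefore

$$\Psi(v')-\Psi(v)\ge|I|\rho^2(0.04-0.01-0.012)\ge|I|\rho^2/60 .$$

On the other hand, $(Y',v')/(1+\theta)$ is feasible by Lemma 5.1(a). As $\Psi$ is concave and $\Psi(0)=0$, this gives $\Psi(v')\le(1+\theta)\mathrm{OPT}$. Using $\mathrm{OPT}\le9\rho^2|A|$ and $D^{-q}\le\theta\rho^2|A|$, we get

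$$\Psi(v')-\Psi(v)\le\theta\,\mathrm{OPT}+D^{-q}\le10\theta\rho^2|A| .$$

Hence $|I|\le600\theta|A|$. ∎

**Theorem 5.5.** Suppose $\mathcal E$ holds, and consider a round with $D\ge2r$ and $\rho\ge\rho_D$. The number of eligible donors whose signal is farther than $2.5\rho$ from every subspace of that round is at most

$$C\ell^2\big[(8r/D)^qn+(DT)^q\big].$$

*Proof.* In the first round with budget $D$, every member of $G$ is accurate, since $\|m_i\|\le\sqrt T$. A donor that is eligible at radius $\rho$ was eligible in all earlier rounds. It stays accurate, and satisfies (2), unless in some round it is left unassigned or is an exception in Lemma 5.4. The clusters of a round are disjoint and number at most $D^q$. By Lemmas 5.3 and 5.4, each round therefore loses at most $601(8r/D)^qn+16\ell(DT)^q$ accurate donors. There are at most $C\ell$ rounds. ∎

### 5.2 Improvement in SC Performance

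Two standard steps, proved in Appendix C, pass from the donors to the target and from covering to prediction.

**Lemma 5.6.** With probability at least $1-n^{-2}$, the following holds for all $1\le K\le n$, all subspaces $S_1,\dots,S_K$ and all $\gamma,\beta\ge0$. The set

$$\mathcal U=\big\{m:\mathrm{dist}(m,L)\le\gamma,\ \min_j\mathrm{dist}(m,S_j)>\beta\big\}$$

satisfies

$$\mathcal P(m\in\mathcal U)\le\frac{2\,\#\{i\in G:m_i\in\mathcal U\}+C\ell KT^2}{\alpha n}.$$

**Lemma 5.7.** Let $\mathcal S$ be any list of at most $Cn^3$ subspaces that is computed from $X$ and contains $\{0\}$. Put

$$Z=\min_{S\in\mathcal S}\big\{\mathrm{dist}(m_0,S)^2+\ell^2\dim S\big\}\le T .$$

Then Steps 2 and 3 of Algorithm 3 achieve $\mathcal R\le C(\mathbb EZ+\ell^2)/T$.

We can now prove the main result.

**Theorem 5.8.** Let $q\ge2$. For every subgroup and every rank $r$ with $\alpha^2n\ge T^2(32rT)^q$, MomentSC satisfies

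$$\boxed{\ \mathcal R\le C\,\frac{\tau_r+r\,\alpha^{-1/q}\log^6n}{T}\ }$$

Moreover, for every $X$ and every individual path $x_0\in[-B,B]^T$, its average squared prediction error exceeds that of the baseline by at most $16B^2/T^2$.

*Proof.* Condition on donors for which $\mathcal E$ and the event of Lemma 5.6 hold. The complement contributes at most $2T/n^2\le1$ to $\mathbb EZ$.

Fix a budget $D\ge2r$ and a radius $\rho\ge\rho_D$. Apply Theorem 5.5 and Lemma 5.6, with $K\le D^q$ and $T^2\le T^q$. The probability that $\gamma_0\le\rho/10$ while $m_0$ is farther than $2.5\rho$ from all subspaces of the round is at most

$$C\ell^2\delta_D,\qquad\text{where}\quad\delta_D=\frac{(8r/D)^q}{\alpha}+\frac{(DT)^q}{\alpha n}.$$

Take a union bound over the radii, and use the smallest radius that is at least $\max(\rho_D,10\gamma_0)$. It is at most twice this maximum. Since $\rho_D^2\le C\ell^2D$ and the subspaces have dimension at most $D\ell$, there is an absolute constant $C_1\ge1$ such that $Z'=(Z-C_1\gamma_0^2)_+$ satisfies

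$$\Pr(Z'>C_1\ell^3D)\le C\ell^3\delta_D. \tag{3}$$

If $\rho_D>10\sqrt T$ or $D>T$, then (3) holds trivially, because $Z\le T$. So it holds for every power of two $D\ge2r$.

Let $D_0$ and $D_1$ be the smallest powers of two with $D_0\ge8r\alpha^{-1/q}$ and $D_1\ge D_0T^{1/q}$. Then

$$\frac{(D_1T)^q}{\alpha n}\le\frac{T(32rT)^q}{\alpha^2n}\le\frac1T .$$

Apply (3) at $\min(D,D_1)$. For every power of two $D\ge D_0$, this gives

$$\Pr(Z'>C_1\ell^3D)\le C\ell^3\big[(D_0/D)^q+1/T\big].$$

Integrating the tail over $[0,T]$ and using $q\ge2$ yields $\mathbb EZ'\le C\ell^6D_0$. Finally, $\mathbb E\gamma_0^2=\tau_r$ and $D_0\le16r\alpha^{-1/q}$, so Lemma 5.7 proves the first claim.

By Theorem A.4(b), the cumulative regret to the baseline is at most $8B^2\log\frac{T}{T-1}\le16B^2/T$. This is the second claim. ∎

The second claim addresses the concern of Rho et al. that selection may hurt some individuals. It is the familiar effect of a heavy prior weight.

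**Remark (longer horizons).** To forecast $h$ periods ahead, run Steps 2 and 3 separately on each residue class of $t$ modulo $h$. The approximation errors add up to the same total, and the regret terms are multiplied by $h$. The bound on $\mathcal R$ then holds with $hr\alpha^{-1/q}$ in place of $r\alpha^{-1/q}$.

The gain over pooling concerns the actual error, as the next result shows. It applies to least squares, ridge and robust SC whenever they are tuned on the donors.

**Proposition 5.9.** Let $T$ be a power of two and $kr\le T$. There is a pool of $k$ equal subgroups of rank $r$ on which every method that is affine in $x_0$ given $X$ has $\mathcal R\ge kr/(2T)$ for some subgroup.

*Proof.* Give each subgroup its own $r$ rows of a Hadamard matrix. Let a signal be a uniformly chosen one of these rows with a random sign, and let the noise be $N(0,I)$. For a target from a uniformly chosen subgroup, the signal covariance has $kr$ eigenvalues equal to $\lambda=T/(kr)\ge1$. Even with all of $x_0$ observed, the best affine estimator has total error $kr\lambda/(1+\lambda)\ge kr/2$. ∎

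### 5.3 Limits of Efficient Donor Selection

We use the statistical query (SQ) model (Feldman et al., 2017), a standard source of evidence for computational hardness. The donors follow a law $Q$ on $\mathbb R^T$. An *SQ method with $n$ donors* sees the target's past exactly, and adaptively submits functions $f:\mathbb R^T\to[0,1]$. If $p=\mathbb E_Qf$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

**Theorem 5.10.** For each $q\ge2$ there is $c_q>0$ with the following property. Put $\mu^2=c_q\alpha^{-1/q}$, and suppose

$$n\le\alpha T^q,\qquad 5+\log n\le\mu^2\le(T/16)^{1/3}.$$

For every SQ method making at most $e^{\mu^2}$ queries, there are a signal $m\in[-1,1]^T$, a donor law $Q\ge\alpha N(m,I)$ and a valid oracle such that the target $x_0\sim N(m,I)$ has

$$\mathcal R\ge\frac{c_q\,\alpha^{-1/q}}{8T}.$$

Here the subgroup has $\tau_1=0$. The proof, in Appendix D, uses the moment-matching instance of Diakonikolas et al. (2018). The additional difficulty is that queries may depend on the target, which is a verified sample from the subgroup.

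**Corollary 5.11.** Fix $a>0$ and $\nu>2a+4$. Let $T\to\infty$ with $k=T^a$, $n=T^\nu$ and $r+\tau_r=T^{o(1)}$. Then MomentSC achieves, in polynomial time,

$$\mathcal R\le k^{1/(\nu-2a-3)}\,T^{-1+o(1)},$$

while every SQ method with polynomially many queries has, in the worst case,

$$\mathcal R\ge k^{1/(\nu+a+1)}\,T^{-1-o(1)}.$$

*Proof.* In Theorem 5.8 take $q=\lceil\nu-2a-3\rceil$, so that $q\ge2$ and $q+2<\nu-2a$. In Theorem 5.10 take $q=\lceil\nu+a\rceil$, so that $n\le\alpha T^q$ and $0<a/q<1/3$. ∎

Both exponents of $k$ are $(1+o(1))/\nu$ as $\nu$ grows. The last result, also proved in Appendix D, shows that this price is computational.

**Proposition 5.12.** With no limit on running time, one method achieves $\mathcal R\le C(\tau_r+r\log^2n)/T$ for every $r$ and every subgroup with $\alpha^2n\ge T^4$.

## 6 Discussion and Future Work

Donor selection does not need separated clusters, or any structure outside the target's own subgroup. For every fixed $\varepsilon>0$, polynomially many donors and polynomial time bring SC within a factor $k^\varepsilon$ of the oracle rate, up to logarithms. One run of Step 1 serves all sufficiently large subgroups, including overlapping ones.

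Three limitations remain. First, the lower bound is for SQ methods, and it matches the upper bound only for $r=T^{o(1)}$. This includes the regime $r=O(\log T)$ of Rho et al., but the best trade-off for larger ranks is open. Second, the guarantees average over the intervention time. Third, the constants and the semidefinite programs are large, and we make no claim of practical efficiency. A spectral replacement for Algorithm 2 would be valuable.

## A Useful Theorems from Prior Work

**Theorem A.1 (Talagrand's comparison; Vershynin, 2018, Section 8.6).** Suppose $\mathbb Ee^{\langle z,\epsilon\rangle}\le e^{\|z\|^2/2}$ for all $z$, and let $|\cdot|$ be a seminorm with $|z|\le\|z\|$. For $s\ge0$, with probability at least $1-2e^{-s^2}$, we have $|\epsilon|\le C(\mathbb E|g|+s)$, where $g\sim N(0,I)$.

**Theorem A.2 (Matrix entropy; Watrous, 2018, Chapter 5).** On positive semidefinite $d\times d$ matrices of trace one, $\mathrm{Ent}(Y)=-\operatorname{tr}Y\log Y$ is continuous and strictly concave, with values in $[0,\log d]$. For every unit vector $e$,

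$$\mathrm{KL}(Y'\|Y):=\operatorname{tr}Y'(\log Y'-\log Y)\ge\mathrm{kl}\big(e^\top Y'e\,\big\|\,e^\top Ye\big)\ge0,$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Theorem A.3 (Vapnik–Chervonenkis; Boucheron et al., 2005, Section 5.1).** Let a class of sets have growth function $\Pi$, and let $P_N$ be the empirical law of $N$ independent draws from $P$. With probability at least $1-\delta$, every set $\mathcal U$ in the class satisfies $P(\mathcal U)\le2P_N(\mathcal U)+4N^{-1}\log(4\Pi(2N)/\delta)$.

**Theorem A.4 (Online regression; Cesa-Bianchi and Lugosi, 2006, Sections 11.8 and 3.3).** Let $x_0\in[-B,B]^T$.

(a) The Vovk–Azoury–Warmuth forecaster in Step 2 satisfies, for every vector $f$,

$$\sum_t(\hat m_t^S-x_{0,t})^2\le\sum_t(\langle f,\phi_t\rangle-x_{0,t})^2+\frac{\|f\|^2}T+B^2\log\det\Big(I+T\sum_t\phi_t\phi_t^\top\Big).$$

(b) The cumulative squared error of Step 3 exceeds that of any forecaster with prior weight $\pi$ by at most $8B^2\log(1/\pi)$.

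## B Omitted Proofs from Section 5.1

### B.1 Proof of Lemma 5.1

(a) The constraints are linear matrix inequalities in $(Y,\tilde{\mathbb E})$, and they are monotone in $Y$. Evaluation at $u=0$ gives the point $(0,0)$.

(b) Let $b=\tilde{\mathbb E}\langle u,z\rangle$. The univariate polynomial $s^{2q}-b^{2q}-2qb^{2q-1}(s-b)$ is nonnegative, hence a sum of squares. Substituting $s=\langle u,z\rangle$ gives $b^{2q}\le\tilde{\mathbb E}\langle u,z\rangle^{2q}\le|z|_Y^{2q}$.

(c) Let $g$ be a standard Gaussian vector in $V$, and set $Y_V=\mathbb E[g^{\otimes q}(g^{\otimes q})^\top]/q!$. Then

$$\operatorname{tr}Y_V=\frac{\mathbb E\|g\|^{2q}}{q!}\le\prod_{j=0}^{q-1}\frac{r+2j}{j+1}\le(2r)^q .$$

A form $f$ of degree $q$ restricts to $V$ as $\langle F,u^{\otimes q}\rangle$, for a symmetric tensor $F$ on $V$. The degree-$q$ Hermite component of $f(g)$ has second moment $q!\|F\|^2$. So for every $u_0$ in the unit ball of $V$,

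$$\mathbb Ef(g)^2/q!\ge\|F\|^2\ge f(u_0)^2 .$$

This says that $u_0^{\otimes q}(u_0^{\otimes q})^\top\preceq Y_V$. Take $\tilde{\mathbb E}$ to be evaluation at $u_0$.

(d) By the symmetry of $Y$, the second derivative of $|z|_Y^{2p}$ in direction $h$ is

$$2p(2p-1)\,(z^{\otimes(p-1)}\otimes h)^\top Y(z^{\otimes(p-1)}\otimes h)\ge0 .$$

Thus $\{z:|z|_Y\le1\}$ is convex and symmetric, and its gauge $|\cdot|_Y$ is a seminorm. From $Y\preceq I$ we get $|z|_Y\le\|z\|$. By Wick's formula and symmetry, $\mathbb E|g|_Y^{2p}=(2p-1)!!\operatorname{tr}Y\le p^p$. ∎

### B.2 Proof of Lemma 5.2

Applying Theorem A.1 to a pseudo-moment seminorm is an idea of Diakonikolas et al. (2025). We make the bound uniform by sample compression (Littlestone and Warmuth, 1986), with matrix entropy as the potential (Tsuda et al., 2005).

By scaling, we may assume $\operatorname{tr}Y=1$. Note that $p\le p\log T\le\ell$. For large $C_0$, Lemma 5.1(d) and Theorem A.1 give, for each fixed $Y$,

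$$\Pr(|\epsilon_i|_Y>\Lambda/2)\le n^{-4}. \tag{4}$$

Also, with probability at least $1-n^{-3}$, all noise entries in $G$ are at most $\Lambda$ in absolute value. Then $\|\epsilon_i\|^2\le T\Lambda^2$ for all $i\in G$, and we assume this in the compression step.

For $J\subseteq G$, define the compact convex set

$$\mathcal F_J=\big\{Y\in\mathcal Y_p:\operatorname{tr}Y=1,\ |\epsilon_j|_Y^{2p}\ge\Lambda^{2p}\text{ for all }j\in J\big\}.$$

When it is nonempty, let $Y_J$ be its unique element of maximum entropy. This matrix depends only on $(\epsilon_j)_{j\in J}$.

*Compression.* Take any $Y^*\in\mathcal Y_p$ of trace one, and let $I=\{i\in G:|\epsilon_i|_{Y^*}>\Lambda\}$. For $J\subseteq I$, the set $\mathcal F_J$ contains $Y^*$. Start from $J=\emptyset$. As long as some $i\in I$ has $|\epsilon_i|_{Y_J}\le\Lambda/2$, add it to $J$.

Consider one such step. Write $Y=Y_J$, $Y'=Y_{J\cup\{i\}}$ and $Y_s=(1-s)Y+sY'\in\mathcal F_J$ for $0<s<1$. Then

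$$\mathrm{Ent}(Y)\ge\mathrm{Ent}(Y_s)=(1-s)\big[\mathrm{Ent}(Y)+\mathrm{KL}(Y\|Y_s)\big]+s\big[\mathrm{Ent}(Y')+\mathrm{KL}(Y'\|Y_s)\big].$$

It follows that $\mathrm{Ent}(Y)-\mathrm{Ent}(Y')\ge\mathrm{KL}(Y'\|Y_s)$.

Let $e=\epsilon_i^{\otimes p}/\|\epsilon_i\|^p$, $b'=e^\top Y'e$ and $b=e^\top Ye$. We have $b'\ge(\Lambda/\|\epsilon_i\|)^{2p}\ge T^{-p}$ and $b\le b'/4$. Apply Theorem A.2 and let $s\to0$:

$$\mathrm{Ent}(Y)-\mathrm{Ent}(Y')\ge\mathrm{kl}(b'\|b)\ge b'\log(b'/b)-b'\ge T^{-p}/3 .$$

The entropy is at most $p\log T\le\ell$, so the process stops with $|J|\le\kappa:=\lceil3\ell T^p\rceil$. At that point every $i\in I$ has $|\epsilon_i|_{Y_J}>\Lambda/2$.

*Union bound.* Fix $J\subseteq G$. By (4) and independence, the probability that $Y_J$ exists and at least $\kappa$ indices $i\in G\setminus J$ have $|\epsilon_i|_{Y_J}>\Lambda/2$ is at most $n^\kappa n^{-4\kappa}$. There are at most $n^{2\kappa}$ sets $J$ of size at most $\kappa$. Outside an event of probability $n^{-\kappa}\le n^{-3}$, every $Y^*$ therefore has $|I|\le2\kappa\le8\ell T^p$.

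Over both values of $p$, the total failure probability is at most $3n^{-3}\le n^{-2}$. ∎

### B.3 Proof of Lemma 5.3

*Dimension.* During Flatten, the potential $\sum_iw_i\log(1+\|P_S^\perp y_i\|^2/\rho^2)$ lies between $0$ and $w(U)\log(1+T)\le w(U)\ell$. Each added unit eigenvector $e$ is orthogonal to $S$. It changes the potential by

$$\sum_iw_i\log\big(1-\langle\bar y_i,e\rangle^2\big)<-w(U)/D .$$

Hence $\dim S\le D\ell$.

*Coverage.* Let $H=\{i\in U:\mathrm{dist}(y_i,L)\le\rho\}$. We claim that if $|H|>(8r/D)^qn$, the chosen cluster has at least $n/D^q$ members. This suffices: if $H$ were still that large at the end, the $D^q$ iterations would have assigned all $n$ donors, which is a contradiction.

Suppose the claim fails. We construct a path in the tree whose node at depth $h$ satisfies

$$w(H)\ge|H|(8r)^{-h},\qquad w(U)\le nD^{-h}. \tag{5}$$

The root satisfies (5). Suppose it holds at depth $h<q$, so that $w(H)>8n/D^q$. Let $S$ be this node's subspace, and put $H'=\{i\in H:\mathrm{dist}(y_i,S)>2\rho\}$. All weights are at most one, and fewer than $n/D^q$ points of $U$ are within $2\rho$ of $S$. So $w(H')\ge w(H)/2$.

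Let $V=P_S^\perp L$. For $i\in H'$, the vector $P_S^\perp y_i$ is within $\rho$ of $V$, and hence

$$\|P_V\bar y_i\|^2\ge\frac{\|P_S^\perp y_i\|^2-\rho^2}{\|P_S^\perp y_i\|^2+\rho^2}\ge\frac12 .$$

With $\Sigma=\sum_{i\in H'}w_i\bar y_i\bar y_i^\top$, Cauchy–Schwarz gives

$$\sum_{j\in H'}w_j\,\bar y_j^\top\Sigma\bar y_j=\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}P_V\Sigma)^2}{r}\ge\frac{w(H')^2}{4r}.$$

Some $j\in H'$ therefore has $w^j(H)\ge\bar y_j^\top\Sigma\bar y_j\ge w(H)/(8r)$. The stopping rule of Flatten and $\|\bar y_j\|\le1$ give $w^j(U)\le w(U)/D$. This proves (5) at depth $h+1$.

At depth $q$, the inequality $w(H)\le w(U)$ yields $|H|\le(8r/D)^qn$, a contradiction. ∎

## C Omitted Proofs from Section 5.2

### C.1 Proof of Lemma 5.6

For fixed $K$, the set $\mathcal U$ is cut out by $K+1$ quadratic inequalities. Each comes from a class of VC dimension at most $\binom{T+2}2\le2T^2$. By Sauer's lemma, $\Pi(2N)\le(2N+1)^{2T^2(K+1)}$. Apply Theorem A.3 with $N=\alpha n$ and $\delta=n^{-3}$, and take a union bound over $K$. ∎

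### C.2 Proof of Lemma 5.7

Let $S$ attain $Z$. It depends only on $(X,m_0)$. In Theorem A.4(a), take $f=P_Sm_0$. Then $\langle f,\phi_t\rangle=f_t$, $\|f\|^2\le T$ and $\sum_t\phi_t\phi_t^\top=P_S$.

When $\|x_0\|_\infty\le B$, clipping only lowers the error, and the two parts of Theorem A.4 give

$$\sum_t(\hat m_t-x_{0,t})^2\le\|x_0-P_Sm_0\|^2+1+B^2\dim S\,\log(1+T)+8B^2\log(T|\mathcal S|).$$

The event $\|x_0\|_\infty>B$ has probability at most $2T^{-7}$. The left side is always at most $2TB^2+2\|x_0\|^2$, so by Cauchy–Schwarz this event contributes at most $C$ to its expectation.

Since $\mathbb E[\epsilon_0\mid X,m_0]=0$,

$$\mathbb E\|x_0-P_Sm_0\|^2=\mathbb E\|\epsilon_0\|^2+\mathbb E\,\mathrm{dist}(m_0,S)^2 .$$

Subtract $\mathbb E\|\epsilon_0\|^2$ and use $B^2\le C\ell$. ∎

## D Omitted Proofs from Section 5.3

### D.1 Proof of Theorem 5.10

*The instance.* Let $\mathrm{He}_j$ be the Hermite polynomials and $g\sim N(0,1)$. Choose bounded functions $\psi_1,\dots,\psi_{2q}$ with

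$$\mathbb E[\psi_j(g)\mathrm{He}_i(g)]=\mathbf 1\{i=j\}\qquad(0\le i\le2q).$$

Polynomials multiplied by the indicator of $[-1,1]$ suffice, because the corresponding Gram matrix is invertible. Put

$$h=\alpha\sum_{j=1}^{2q}\mu^j\psi_j,\qquad F(s)=\alpha e^{\mu s-\mu^2/2}+1-\alpha-h(s).$$

Since $\mu\ge1$, we have $\alpha\mu^j\le c_q^q$ for $0\le j\le2q$. Choose $c_q\le1/100$ small enough that $|h|\le1/4$. Then $1-\alpha-h\ge0$ and $\mathbb EF(g)=1$. Moreover, $\mathbb E[F(g)\mathrm{He}_j(g)]=0$ for $1\le j\le2q$.

Draw $v$ uniformly from $\{\pm T^{-1/2}\}^T$. Let $m=\mu v$, and let $Q_v$ have density $F_v(x)=F(\langle v,x\rangle)$ with respect to $Q_0=N(0,I)$. Then $m\in[-1,1]^T$ and $Q_v\ge\alpha N(m,I)$.

*Correlations.* Let $\hat F_j$ and $\hat h_j$ be the coefficients in the orthonormal Hermite basis. For $\omega=\langle v,v'\rangle$,

$$\chi(\omega):=\mathbb E_{Q_0}\big[(F_v-1)(F_{v'}-1)\big]=\sum_{j>2q}\hat F_j^2\omega^j .$$

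We have $\hat F_j^2\le2\alpha^2\mu^{2j}/j!+2\hat h_j^2$ for $j\ge1$, as well as $\sum_j\hat h_j^2\le1/16$ and $\alpha\mu^{2q}\le1$. Hence

$$|\chi(\omega)|\le3\mu^2|\omega|^{2q+1}e^{\mu^2|\omega|}.$$

Let $\omega_0=4\mu/\sqrt T$, so that $\mu^2\omega_0\le1$. For $|\omega|\le\omega_0$,

$$|\chi(\omega)|\le3e\,\omega_0^{2q}=\frac{3e(16c_q)^q}{\alpha T^q}\le\frac1{4n}.$$

For independent $v,v'$, Hoeffding's inequality gives $\Pr(|\omega|>\omega_0)\le2e^{-8\mu^2}$. In all cases $|\chi(\omega)|\le3e^{2\mu^2}$.

*One query.* Fix $f$, and write $p_v$ and $p_0$ for its means under $Q_v$ and $Q_0$. Let $V_f$ be the set of $v$ for which $p_0$ is not a valid answer, and let $\beta=\Pr(v\in V_f)$. We may assume $\sigma^2=\mathrm{Var}_{Q_0}f>0$, since otherwise $V_f$ is empty.

For $v\in V_f$, the gap $d=|p_v-p_0|$ satisfies

$$\sigma^2\le p_0(1-p_0)\le p_v(1-p_v)+d\le2nd^2 .$$

Let $s_v$ be the sign of $p_v-p_0$ on $V_f$, and zero elsewhere. Then

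$$\frac{\beta\sigma}{\sqrt{2n}}\le\mathbb E_v\big[s_v\,\mathbb E_{Q_0}(f-p_0)(F_v-1)\big]\le\sigma\,\big\|\mathbb E_v\,s_v(F_v-1)\big\|_{L^2(Q_0)}.$$

Squaring and using the correlation bounds gives $\beta^2/(2n)\le\beta^2/(4n)+6e^{-6\mu^2}$. Thus $\beta\le5\sqrt n\,e^{-3\mu^2}$.

*The target as side information.* Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Consider the *null run*, in which every answer is $p_0$. Its queries and its vector of predictions $\bar m$ depend only on $x_0$ and the method's own randomness. Let $\mathcal B$ be the event that $v\in V_f$ for some query of the null run, or that $\|\bar m-\mu v\|\le\mu/2$.

Suppose first that $x_0\sim N(0,I)$ independently of $v$. The condition $\|\bar m-\mu v\|\le\mu/2$ forces $\bar m\ne0$ and $\langle v,\bar m\rangle\ge\|\bar m\|/2$, which has probability at most $e^{-T/8}$. Under this law, therefore,

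$$\Pr(\mathcal B)\le5\sqrt n\,e^{-2\mu^2}+e^{-T/8}.$$

The true law of $(v,x_0)$ has a likelihood ratio with second moment $e^{\mu^2}$ relative to this one. By Cauchy–Schwarz, the true probability of $\mathcal B$ is at most

$$\big(5\sqrt n\,e^{-\mu^2}+e^{\mu^2-T/8}\big)^{1/2}\le\tfrac12 ,$$

where we used $\mu^2\ge5+\log n$ and $T\ge16\mu^6$.

Outside $\mathcal B$, the real run equals the null run and has $\|\hat m-m\|^2>\mu^2/4$. The noise is independent across periods, so $\mathcal R$ is the mean squared error. Its average over $v$ is at least $\mu^2/(8T)$, and some $v$ attains this bound. ∎

### D.2 Proof of Proposition 5.12

Since $n\ge T^4$, Lemma 5.2 applies with $q=2$. Work on $\mathcal E$ and the event of Lemma 5.6; the complement adds at most one to $\mathbb EZ$.

Fix $r\le T$ and a radius $\rho$ from Algorithm 3. Call a pair $(A,S)$ with $\dim S\le r$ *plausible* if there are vectors $m_i'$, $i\in A$, such that:

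- each $m_i'$ is within $\rho$ of $S$;
- for every subspace $V$ of dimension at most $2r$, at most $8\ell T$ indices $i\in A$ have $\|P_V(x_i-m_i')\|>\Lambda\sqrt{2r}$.

Repeatedly remove a largest plausible set from the unassigned donors, and record its subspace. Singletons are plausible, so this ends within $n$ steps. Let $\mathcal S$ consist of $\{0\}$ and the subspaces recorded for all $r$ and $\rho$. Then run Steps 2 and 3 of Algorithm 3.

On $\mathcal E$, the unassigned members of $G$ with $\gamma_i\le\rho$ always form a plausible pair with $L$. After $K=\lceil T/\alpha\rceil$ steps, at most $n/K\le\alpha n/T$ of them remain.

Take one of the first $K$ pairs $(A,S)$, and let $V=S+L$. For $i\in A\cap G$ with $\gamma_i\le\rho$, the vector $m_i-m_i'=(x_i-m_i')-\epsilon_i$ is within $2\rho$ of $V$. With at most $16\ell T$ exceptions, its projection onto $V$ has norm at most $2\Lambda\sqrt{2r}$, and so

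$$\mathrm{dist}(m_i,S)\le3\rho+2\Lambda\sqrt{2r}.$$

By Lemma 5.6, the probability that the target has $\gamma_0\le\rho$ but violates this bound for all $K$ subspaces is at most

$$\frac2T+\frac{C\ell KT^2}{\alpha n}\le\frac{C\ell}T .$$

Take a union bound over the radii, and use the smallest radius that is at least $\gamma_0$. It is at most $2\max(1,\gamma_0)$. Thus $Z\le C(\gamma_0^2+r\ell^2)$ except with probability $C\ell^2/T$. Since $Z\le T$, we obtain $\mathbb EZ\le C(\tau_r+r\ell^2)$, and Lemma 5.7 completes the proof. ∎
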